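\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Uniform Approximation of a Semiconcave Value Function Yields
Near-Optimal Control from Polynomially Many Evaluations,
with Sharp Dependence on Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller built from an approximate value function can evaluate that function only a limited number of times. We determine how well such a controller can perform when the approximation error is at most $\eps$ in the uniform norm. We consider finite horizon problems with bounded Lipschitz dynamics and running cost, Lipschitz terminal cost, a compact input set and $m$ input channels. Suppose the true value function is semiconcave and the number of evaluations, $N$, lies between a fixed polynomial in $m/\eps$ and $e^{m/4}$. Then the smallest worst-case expected suboptimality of a randomized controller equals $\min\{1,\sqrt{\eps m/\log N}\}$ up to constant factors. The constants do not depend on the state dimension, no convexity is assumed, and the approximation may be discontinuous. The lower bound covers all controllers that access the approximation and the problem data by evaluation, even if derivatives are supplied. Without semiconcavity we prove a weaker upper bound, under which a small multiple of $m^{-2}$ is sufficient accuracy to reach any fixed level of suboptimality with polynomially many evaluations.
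\end{abstract}

\section{Introduction}

Consider a continuous time Optimal Control Problem (OCP) on a finite horizon. Dynamic programming treats it in two steps. One first computes the Value Function (VF), $V^*$, from the Hamilton-Jacobi-Bellman (HJB) equation, and then uses it to select inputs. The first step returns only an approximation, $J$. To decide when that step is finished, one must know how accurate $J$ has to be for the second step to succeed.

For discounted problems in discrete time, uniform accuracy is enough: if $|J-V^*|\le\eps$, one-step lookahead loses $O(\eps)$ \cite{BT,SY}. Jones and Peet \cite{JP} sought the continuous time counterpart. For the feedback that minimizes the Hamiltonian at $\nabla_xJ$, and under an admissibility condition on $J$, they bound the loss by a multiple of $\|J-V^*\|_{W^{1,\infty}}$. They also show that no $W^{1,p}$ norm with $p<\infty$ can replace this norm. However, continuously differentiable approximations cannot converge in $W^{1,\infty}$ to a VF with a kink, and many numerical methods certify only a uniform error. Smooth feedback laws obtained by regularizing a nonsmooth VF are studied in \cite{KV}.

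Other synthesis rules use only the values of $J$. Examples are semi-Lagrangian lookahead \cite{FF}, extremal shift \cite{KS} and feedback based on inf-convolution \cite{CLSS}. Each calls for the global minimum of a generally nonconvex function involving $J$, and exhaustive search takes a number of evaluations exponential in the dimension of the search space. Practical planners use random sampling instead \cite{POLO}. Thus the question of \cite{JP} remains for controllers with limited resources: what performance does a uniform error guarantee when $J$ is evaluated only $N$ times?

Related questions have been answered in static optimization. Uniformly perturbed convex functions are treated in \cite{BLNR,RL}. For a uniformly perturbed smooth function, Zhang, Liang and Charikar \cite{ZLC} find approximate \emph{local} minima by Langevin dynamics. Jin et al.\ \cite{JLGJ} show that, for this task and polynomially many evaluations, the tolerable perturbation is inversely proportional to the dimension, up to logarithms. These results do not apply to a lookahead objective, which is nonsmooth and may have poor local minima. Walks that backtrack in time are known to tolerate errors in estimated counts or expected rewards on a tree \cite{SJ,VGB}. An optimal VF carries different information, since it gives the cost of the best continuation and not the volume of good ones.

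The main result of this paper, Theorem~\ref{thm:main}, answers the question for Lipschitz OCPs with $m$ input channels and a semiconcave VF. For $N$ between a fixed polynomial in $m/\eps$ and $e^{m/4}$, the best worst-case expected loss has exact order
\[
\min\Big\{1,\sqrt{\eps m/\log N}\Big\}.
\]
The loss is measured against the global optimum. Theorem~\ref{thm:lip} removes semiconcavity at the price of a weaker bound. To our knowledge, neither a guarantee of this kind for nonconvex OCPs with polynomially many evaluations, nor a matching lower bound, was known before.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\#A$ for cardinality, and $\bar B_\rho$ for the closed ball of radius $\rho$ about the origin of $\R^m$. Logarithms are natural, and $\E[X;\mathcal E]:=\E[X\mathbf 1_{\mathcal E}]$. A number $\beta\ge1$ bounding the problem data is fixed throughout. The letter $C$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $\beta$ and may change from line to line. Constants with a subscript also depend only on $\beta$, but keep their values.

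\section{Optimal Control Problems and Query Controllers}

We normalize the horizon to one. For $(t_0,x_0)\in[0,1]\times\R^n$ let
\begin{equation}\label{eq:ocp}
V^*(t_0,x_0):=\inf_u\int_{t_0}^1c(t,x(t),u(t))\,dt+g(x(1)),\qquad
\dot x=f(t,x,u),\quad x(t_0)=x_0 .
\end{equation}
The infimum is over \emph{admissible inputs}, that is, measurable functions with values in a compact subset $U$ of a Euclidean space.

\begin{definition}
OCP~\eqref{eq:ocp} is of class $\mathcal L_m$ if the following hold.
\begin{enumerate}
\item $f(t,x,u)=f_0(t,x)+B(t,x)\varphi(t,x,u)$, where $B(t,x)\in\R^{n\times m}$ and $\varphi(t,x,u)\in\R^m$.
\item The functions $f_0,B,\varphi,c$ are continuous, bounded by $\beta$, and $\beta$-Lipschitz in $(t,x)$. The function $g$ is $\beta$-Lipschitz.
\end{enumerate}
It is of class $\mathcal S_m$ if, in addition, $V^*(t,x)-\frac\beta2(t^2+|x|^2)$ is concave.
\end{definition}

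The state dimension $n$ is unrestricted. Input-affine systems correspond to $\varphi=u$, and every $f$ has the required form with $m=n$ and $B=I$. Semiconcavity is the usual regularity of the VF of a problem with smooth data \cite[Ch.~7]{CS}, and it permits kinks.

We use two standard facts about class $\mathcal L_m$ \cite[Ch.~III]{BCD}. First, $V^*$ is $\ell$-Lipschitz in $(t,x)$, where Gronwall's inequality gives an $\ell$ depending only on $\beta$. Second, $V^*$ obeys the dynamic programming principle
\[
V^*(t_0,x_0)=\inf_u\Big\{\int_{t_0}^{t_1}c(t,x(t),u(t))\,dt+V^*(t_1,x(t_1))\Big\},\qquad t_0\le t_1\le1 .
\]

\begin{definition}
Let $J:[0,1]\times\R^n\to\R$ be any function. A \textbf{query} at $(t,x)$ returns $J(t,x)$, $g(x)$, $f_0(t,x)$, $B(t,x)$ and the functions $\varphi(t,x,\cdot)$ and $c(t,x,\cdot)$. An \textbf{$N$-query controller} is a randomized procedure that is given $\beta,n,m,U,x_0,N$ and an accuracy $\eps$, makes at most $N$ adaptively chosen queries, and returns an admissible input on $[0,1]$.
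\end{definition}

As in \cite{JP}, the loss $L(u,x_0)$ is the cost of the input $u$ from $(0,x_0)$ minus $V^*(0,x_0)$. For a class $\mathcal C$ of OCPs, the minimax loss is
\[
\mathcal R(\mathcal C,\eps,N):=\inf\,\sup\ \E\,L(u,x_0).
\]
The infimum is over $N$-query controllers. The supremum is over all OCPs in $\mathcal C$, all $x_0$, and all $J$ with $\sup|J-V^*|\le\eps$.

\section{A Performance Bound on Controllers That Query an Approximate Value Function}

We state the two results first and prove them at the end of the section.

\begin{theorem}\label{thm:main}
There is a constant $C_*\ge16$, depending only on $\beta$, with the following property. Let $m\ge1$, $0<\eps\le1$ and $N\ge C_*(m/\eps)^{10}$, and put $k:=1+m/\log N$. Then
\begin{equation}\label{eq:upper}
\mathcal R(\mathcal S_m,\eps,N)\le C\min\{1,\sqrt{k\eps}\}.
\end{equation}
If also $N\le e^{m/4}$, then
\begin{equation}\label{eq:lower}
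\mathcal R(\mathcal S_m,\eps,N)\ge\tfrac1{16}\min\{1,\sqrt{k\eps}\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lip}
For $m\ge1$, $0<\eps\le1$, $N\ge C_*(m/\eps)^{10}$ and $k=1+m/\log N$,
\[
\mathcal R(\mathcal L_m,\eps,N)\le C\,k\sqrt\eps\,\log\Big(2+\frac1{k\sqrt\eps}\Big).
\]
\end{theorem}

The controller divides the horizon into stages of length $s$. In each stage it runs a Metropolis walk over elapsed time and displacement. As in $A^*$ search \cite{HNR}, a point is scored by the cost of reaching it plus the estimated cost-to-go. With exact costs, following an optimal trajectory never increases this score, so every point has a route to the end of the stage. We show that such routes can be chosen to contract volume at rate only $O(m/s)$, which lets a random walk make progress.

\subsection{The stage problem}

A stage is specified by a base point $(t,\xi)$ with $t+2s\le1$ and an offset $y\in\bar B_s$. Evaluate $f_0$ and $B$ at $(t,\xi)$, put $\hat x:=\xi+By$, and for $w=(r,z)\in[0,2s]\times\R^m$ define
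\[
P(r,z):=(t+r,\ \hat x+rf_0+Bz),\qquad W(w):=V^*(P(w))-V^*(t,\hat x).
\]
Let $\mathcal U\subset\R^m\times\R$ be the convex hull of $\{(\varphi,c)(t,\xi,u):u\in U\}$. It is compact. By Carath\'eodory's theorem, each of its points is the time average of $(\varphi,c)(t,\xi,u(\cdot))$ for some piecewise constant admissible input. With $K:=(\beta+\ell)\beta e^{3\beta^2}$, define
\[
\Lambda(r,z):=\min_{(v,a)\in\mathcal U}\{ra+K|z-rv|\},\qquad \Phi:=W+\Lambda .
\]
On $[0,\infty)\times\R^m$, the function $\Lambda$ is $C$-Lipschitz and positively homogeneous. It is subadditive because $\mathcal U$ is convex, and $\Lambda(1,v)\le a$ for $(v,a)\in\mathcal U$. Since $W$ is $\beta\ell$-Lipschitz in $z$ and $K\ge\beta\ell+1$, there is $C_0\ge1$ such that
\begin{equation}\label{eq:growth}
|z|-C_0s\le\Phi(r,z)\le C_0(r+|z|)\qquad\text{for }0\le r\le s .
\end{equation}
We set $R:=3C_0s$ and $\mathcal D:=[0,s]\times\bar B_{2R}$.

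\begin{lemma}\label{lem:dpp}
For an OCP of class $\mathcal L_m$, $0\le r<r+h\le2s$ and $|z|\le2R$,
\[
\Big|W(r,z)-\min_{(v,a)\in\mathcal U}\{W(r+h,z+hv)+ha\}\Big|\le Chs .
\]
\end{lemma}
\begin{proof}
Apply an input for time $h$ from $P(r,z)$, and let $(v,a)\in\mathcal U$ be the time average of $(\varphi,c)(t,\xi,u(\cdot))$. The trajectory stays within $Cs$ of $(t,\xi)$. Hence it ends at $P(r+h,z+hv)+O(hs)$ and has running cost $ha+O(hs)$. Every point of $\mathcal U$ arises from some input. The claim follows from the dynamic programming principle and the Lipschitz continuity of $V^*$.
\end{proof}

\subsection{The controller}

\textbf{Parameters.} Let $\theta:=k\eps$ and $s:=1/M$, where $M:=\lceil\theta^{-1/2}\rceil$ for class $\mathcal S_m$ and $M:=\lceil\eps^{-1/2}\rceil$ for class $\mathcal L_m$. Set
\[
\tau:=\frac{8C_1\eps}{\log N},\qquad \gamma:=\frac{C_2\theta}{s},\qquad
\nu:=\Big\lceil\frac s\tau\Big\rceil,\qquad \kappa:=\frac s{2\nu^2},\qquad
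j_*:=\lceil C_3\nu^8\sqrt N\rceil .
\]
The constants $C_1,C_2,C_3\ge1$ are fixed, in this order, in Lemmas~\ref{lem:iso} and~\ref{lem:walk}. Every input has loss at most $C$, so both upper bounds are trivial unless $\theta/s$ is below a small constant of our choice. We may therefore assume that $M\ge2$, $\gamma\le1$, $\theta\le s$ and $m\tau\le s$. Then $\eps/4\le s^2\le\theta$ and
\begin{equation}\label{eq:param}
s^2+m\tau+\tau\log N\le C\theta,\qquad M\le C\nu,\qquad m\le\nu\le C\sqrt{m/\eps}\,\log N .
\end{equation}

\textbf{Lattice.} Let $Z_\rho:=\kappa\Z^m\cap\bar B_\rho$. For $0<\rho\le\rho'$, a maximal $\rho$-separated subset of $Z_{\rho'}$ has at most $(3\rho'/\rho)^m$ points, by comparison of volumes. The translates of $Z_\rho$ by these points cover $Z_{\rho'}$. Therefore
\begin{equation}\label{eq:count}
\#Z_{\rho'}\le(3\rho'/\rho)^m\,\#Z_\rho ,
\end{equation}
and we can fix $\mathcal N\subset Z_{2R}$ with $\#\mathcal N\le C^m$ and $Z_{2R}\subset\mathcal N+Z_s$. Define
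\[
\mathcal G:=\{0,\kappa,\dots,s\}\times\kappa\Z^m,\qquad
\Omega:=\{0,\kappa,\dots,s-\kappa\}\times Z_R .
\]
A \emph{cube} is a set $w+[0,\kappa]^{m+1}$ with $w\in\Omega$. Cubes have diameter at most $\tau$ and lie in $\mathcal D$.

\textbf{Search.} For a given stage let
\[
\tilde\Psi(r,z):=J(P(r,z))-V^*(t,\hat x)+\Lambda(r,z)-\gamma r,\qquad \pi:=e^{-\tilde\Psi/\tau}.
\]
At each step, the walk on $\mathcal G$ rests with probability $1/2$. Otherwise it proposes one of the $2m+2$ lattice neighbors $w'$ of its position $w$, uniformly at random. It rejects $w'\notin\mathcal G$ and accepts $w'\in\mathcal G$ with probability $\min\{1,\pi(w')/\pi(w)\}$. The unknown constant $V^*(t,\hat x)$ cancels in this ratio. A \emph{search} from $w\in\Omega$ runs the walk and ends in one of three ways.
\begin{itemize}
\item If the walk leaves $\Omega$ at a point $(s,z)$, the search returns $z\in Z_R$.
\item If it leaves at a point with $|z|>R$, the search returns a uniformly random element of $Z_s$.
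\item If it has not left after $j_*$ steps, the search aborts.
\end{itemize}

\textbf{Synthesis.} The controller tracks a virtual state, in the manner of control with a guide \cite{KS}. Set $t_j:=js$ and $\xi_0:=x_0$, and draw $y_0$ uniformly from $Z_s$. Objects belonging to the stage $(t_j,\xi_j,y_j)$ carry the index $j$. For $j=0,\dots,M-2$:
\begin{enumerate}
\item Search from a point $w_j$, specified below, to obtain $z_j$.
\item Choose $(v_j,a_j)\in\mathcal U_j$ attaining $\Lambda_j(s,z_j)$. On $[t_j,t_{j+1})$ apply an input for which $(\varphi,c)(t_j,\xi_j,u(\cdot))$ has time average $(v_j,a_j)$.
\item By a fixed rule, write $y_j+z_j=q_j+y_{j+1}$ with $q_j\in\mathcal N$ and $y_{j+1}\in Z_s$. Set $\xi_{j+1}:=\xi_j+sf_0(t_j,\xi_j)+B_jq_j$.
\end{enumerate}
On $[t_{M-1},1]$, or after an abort, any constant input is used. For class $\mathcal L_m$, each $w_j$ is drawn independently and uniformly from $\{0\}\times Z_\theta$. For class $\mathcal S_m$, the point $w_0$ is drawn uniformly from $\{0\}\times Z_s$, independently of $y_0$, and
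\begin{equation}\label{eq:warm}
w_{j+1}:=(s/2,\lfloor z_j/2\rfloor)\in\Omega ,
\end{equation}
where $\lfloor\cdot\rfloor$ rounds each coordinate down to $\kappa\Z$.

By \eqref{eq:param}, the number of queries is at most
\[
M(j_*+2)\le C\nu^9\sqrt N\le C(m/\eps)^{9/2}(\log N)^9\sqrt N\le C\,C_*^{-9/20}N .
\]
We choose $C_*$ so that this is at most $N$. In particular, $j_*\le N$ and $s/\kappa\le N$.

\subsection{Analysis}

We first bound the loss by the stage errors $e_j:=\Phi_j(s,z_j)$.

\begin{proposition}\label{prop:loss}
For an OCP of either class, if no search aborts then $L(u,x_0)\le\sum_{j=0}^{M-2}e_j+Cs$.
\end{proposition}
\begin{proof}
Write $\hat x_j=\xi_j+B(t_j,\xi_j)y_j$ for $j\le M-1$. Since $|\xi_{j+1}-\xi_j|\le Cs$,
\begin{equation}\label{eq:next}
(t_{j+1},\hat x_{j+1})=P_j(s,z_j)+\big(0,(B_{j+1}-B_j)y_{j+1}\big)=P_j(s,z_j)+O(s^2).
\end{equation}
Let $x(\cdot)$ be the true trajectory, $\delta_j:=|x(t_j)-\hat x_j|$ and $\rho_j:=|z_j-sv_j|$. During stage $j$, the point $(t,x(t))$ stays within $\delta_j+Cs$ of $(t_j,\xi_j)$. As $f$ is $3\beta^2$-Lipschitz in $(t,x)$,
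\[
\delta_{j+1}\le(1+3\beta^2s)\delta_j+\beta\rho_j+Cs^2,\qquad \delta_0\le\beta s .
\]
Hence every $\delta_j$ is at most $\bar\delta:=\beta e^{3\beta^2}\sum_i\rho_i+Cs$.

The running cost of stage $j$ is at most $sa_j+\beta s\bar\delta+Cs^2$. The cost after $t_{M-1}$, including $g$, is at most $V^*(t_{M-1},\hat x_{M-1})+\ell\bar\delta+Cs$. By the choice of $K$,
\[
L(u,x_0)\le\sum_j(sa_j+K\rho_j)+V^*(t_{M-1},\hat x_{M-1})-V^*(0,\hat x_0)+Cs .
\]
Here $sa_j+K\rho_j=\Lambda_j(s,z_j)$. By \eqref{eq:next}, the difference of the two values of $V^*$ equals $\sum_jW_j(s,z_j)+O(s)$.
\end{proof}

The next lemma shows that the walk has no bottleneck. Bounding an isoperimetric constant by means of a vector field, and transferring the bound to a uniformly close function, is the method of \cite{ZLC}. Our task is to construct the field from the dynamic programming principle. For class $\mathcal S_m$ we use a one-sided divergence bound familiar from $L^1$ estimates for Hamilton-Jacobi equations \cite{LT}. For class $\mathcal L_m$ we adapt the nearest-point contraction from the theory of parallel sets \cite{St}.

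\begin{lemma}\label{lem:iso}
The constants $C_1$ and $C_2$ can be chosen so that the following holds in every stage, for either class. There is a $C$-Lipschitz function $\Psi$ with $|\Psi-\tilde\Psi|\le C_1\eps$ on $\mathcal D$ such that every union $E$ of cubes satisfies
\begin{equation}\label{eq:iso}
\int_{\partial E\cap\{r>0\}}e^{-\Psi/\tau}\ \ge\ \frac1{Cs}\int_Ee^{-\Psi/\tau}.
\end{equation}
\end{lemma}
\begin{proof}
\underline{\textbf{Part 1: class $\mathcal S_m$.}} Take $\Psi:=\Phi-\gamma r$, so that $|\Psi-\tilde\Psi|\le\eps$. Let
\[
H(p):=\min_{(v,a)\in\mathcal U}\big\{a+p^\top v+\tfrac s2|v|^2\big\},
\]
with minimizer $(v(p),a(p))$. The function $H$ is concave. By strong convexity in $v$, its gradient is $v(p)$ and is $1/s$-Lipschitz.

At an interior point of $\mathcal D$ where $W$ and $\Lambda$ are differentiable, put $p:=\nabla_zW$ and $X:=(1,v(p))$. Letting $h\to0$ in Lemma~\ref{lem:dpp} gives $\partial_rW+\min_{\mathcal U}(a+p^\top v)\le Cs$. Since $|v|\le\beta$ on $\mathcal U$, it follows that $X^\top\nabla W\le Cs-a(p)$. Subadditivity and homogeneity give $X^\top\nabla\Lambda\le\Lambda(X)\le a(p)$. Thus
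\begin{equation}\label{eq:descent}
X^\top\nabla\Psi\le Cs-\gamma\qquad\text{almost everywhere in }\mathcal D .
\end{equation}

Let $H_\sigma$ be a mollification of $H$, let $W_\sigma$ be a mollification of $W$ in $z$, and set $X_\sigma:=(1,\nabla H_\sigma(\nabla_zW_\sigma))$. This field is Lipschitz, is bounded by $1+\beta$, and tends to $X$ almost everywhere as $\sigma\to0$. We have $-I/s\preceq\nabla^2H_\sigma\preceq0$, and semiconcavity gives $\nabla_z^2W_\sigma\preceq\beta^3I$. Therefore
\[
\operatorname{div}X_\sigma=\operatorname{tr}\big(\nabla^2H_\sigma\,\nabla_z^2W_\sigma\big)
\ge\beta^3\operatorname{tr}\nabla^2H_\sigma\ge-\beta^3m/s .
\]
Apply the divergence theorem on $E$ to the Lipschitz field $X_\sigma e^{-\Psi/\tau}$. The outward flux through $\{r=0\}$ is nonpositive. Letting $\sigma\to0$ and using \eqref{eq:descent},
\[
(1+\beta)\int_{\partial E\cap\{r>0\}}e^{-\Psi/\tau}
\ge\Big(\frac{\gamma-Cs}\tau-\frac{\beta^3m}s\Big)\int_Ee^{-\Psi/\tau}.
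\]
Since $\gamma s=C_2\theta$, the bracket is at least $1/s$ for large $C_2$, by \eqref{eq:param}.

\underline{\textbf{Part 2: class $\mathcal L_m$.}} Let $\zeta_1,\zeta_2,\dots$ be a finite $s^2$-net of $\{2s\}\times\bar B_{2R+2\beta s}$. For $w\in[0,2s]\times\R^m$ define
\[
W^i(w):=W(\zeta_i)+\Lambda(\zeta_i-w),\qquad \hat W:=\min_iW^i,\qquad \Psi:=\hat W+\Lambda-\gamma r .
\]
Because $W$ is $K$-Lipschitz in $z$, for $(r,z)\in\mathcal D$ we have
\[
\min_{z'\in\R^m}\{W(2s,z')+\Lambda(2s-r,z'-z)\}
=\min_{(v,a)\in\mathcal U}\{W(2s,z+(2s-r)v)+(2s-r)a\},
\]
and the left side is attained in $\bar B_{2R+2\beta s}$. Lemma~\ref{lem:dpp} now gives $|\hat W-W|\le Cs^2\le C\eps$ on $\mathcal D$. This fixes $C_1$.

Let $i(w)$ be the least index attaining $\hat W(w)$. For $w=(r,z)\in\mathcal D$ and $0<h<s$, put
\[
X(w):=\frac{\zeta_{i(w)}-w}{2s-r},\qquad \Theta_h(w):=w+hX(w).
\]
The first component of $X$ is $1$, and $|X|\le C$. With $w'=\Theta_h(w)$, subadditivity and homogeneity give
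\[
W^i(w')\ge W^i(w)-h\Lambda(X(w))\ \text{ for all }i,\qquad
\Lambda(w')\le\Lambda(w)+h\Lambda(X(w)).
\]
The first inequality is an equality for $i=i(w)$. Consequently $i(w')=i(w)$ and $\Psi(w')\le\Psi(w)-\gamma h$.

On each Borel set $\{w:i(w)=i\}$, the map $\Theta_h$ is the restriction of a smooth injective map with Jacobian $(1-h/(2s-r))^m\ge(1-h/s)^m$. The images of these sets are disjoint, because the index is preserved. Hence
\[
\int_{\Theta_h(E)}e^{-\Psi/\tau}\ge(1-h/s)^me^{\gamma h/\tau}\int_Ee^{-\Psi/\tau}.
\]
The set $\Theta_h(E)$ lies in $\{r>0\}$ and within distance $Ch$ of $E$. Subtract the integral over $E$, divide by $h$, and let $h\to0$. As $E$ is a finite union of cubes and $\Psi$ is continuous,
\[
C\int_{\partial E\cap\{r>0\}}e^{-\Psi/\tau}\ge\Big(\frac\gamma\tau-\frac ms\Big)\int_Ee^{-\Psi/\tau}.
\]
Again the bracket is at least $1/s$ for large $C_2$.
\end{proof}

We now show that a search ends quickly and rarely returns a poor point. The walk does not need to mix.

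\begin{lemma}\label{lem:walk}
For large $C_3$, a search from any $w\in\Omega$ aborts with probability at most $e^{-\nu}$. Moreover, if $\mathsf T(w,z)$ is the probability that it returns $z$, then
\begin{equation}\label{eq:kernel}
\sum_{w\in\Omega}e^{-\Phi(w)/\tau}\,\mathsf T(w,z)\le e^{C\theta/\tau}e^{-\Phi(s,z)/\tau}\qquad\text{for all }z\in Z_R .
\end{equation}
\end{lemma}
\begin{proof}
The transition kernel $Q$ of the walk is reversible, since $\pi(w)Q(w,w')=\min\{\pi(w),\pi(w')\}/(4m+4)$ for neighbors in $\mathcal G$. Given $A\subset\Omega$, let $E$ be the union of its cubes. The faces of $\partial E$ not lying in $\{r=0\}$ correspond bijectively to the edges from $A$ to $\mathcal G\setminus A$. On the cube of $w$, the function $\Psi$ is within $C_1\eps+C\tau$ of the values of $\tilde\Psi$ at $w$ and at its neighbors in $\mathcal G$. Since $e^{2C_1\eps/\tau}=N^{1/4}$, inequality \eqref{eq:iso} yields
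\[
\sum_{w\in A,\ w'\notin A}\pi(w)Q(w,w')\ge\frac{\kappa}{CmsN^{1/4}}\,\pi(A)\ge\frac{\pi(A)}{C\nu^3N^{1/4}} .
\]
On $\Omega$ we have $|\tilde\Psi|\le Cs$, so $\log(\pi(\Omega)/\pi(w))\le\log\#\Omega+C\nu\le C\nu^2$. By Lemma~\ref{lem:cheeger} in Appendix~A, the abort probability is at most
\[
\exp\Big(C\nu^2-\frac{j_*}{C\nu^6\sqrt N}\Big),
\]
which is at most $e^{-\nu}$ for large $C_3$.

For $w'\in\mathcal G\setminus\Omega$, let $\mathsf X(w,w')$ be the probability that the search leaves $\Omega$ at $w'$. Invariance of $\pi$ gives
\[
\sum_{w\in\Omega}\pi(w)\mathsf X(w,w')\le\sum_{j=1}^{j_*}\sum_{w\in\mathcal G}\pi(w)Q^j(w,w')\le N\pi(w').
\]
We have $|\tilde\Psi-\Phi|\le\eps+\gamma s\le C\theta$ and $N\le e^{C\theta/\tau}$. Therefore
\[
\sum_{w\in\Omega}e^{-\Phi(w)/\tau}\mathsf X(w,w')\le e^{C\theta/\tau}e^{-\Phi(w')/\tau}.
\]
This bounds the contribution to \eqref{eq:kernel} of the exit at $(s,z)$.

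It remains to treat lateral exits, which contribute only when $z\in Z_s$. By \eqref{eq:count} there are at most $(s/\kappa)\#Z_{2R}\le NC^m\#Z_s$ lateral exit points $w'$. Each returns $z$ with probability $1/\#Z_s$, and each satisfies $\Phi(w')\ge2C_0s\ge\Phi(s,z)$ by \eqref{eq:growth}. Since $NC^m\le e^{C\theta/\tau}$, their total contribution also obeys \eqref{eq:kernel}.
\end{proof}

Starting each search afresh costs a logarithmic factor. Rule \eqref{eq:warm} avoids this. It halves the previous stage error while merging at most $2^m$ lattice points.

\begin{lemma}\label{lem:warm}
For class $\mathcal S_m$ and $0\le j\le M-3$, we have $\Phi_{j+1}(w_{j+1})\le e_j/2+C\theta$.
\end{lemma}
\begin{proof}
Put $b:=(s,z_j)$, so that $|b|\le Cs$ and $|w_{j+1}-b/2|\le\tau$. The data at consecutive base points differ by $O(s)$, uniformly in $u$. Together with \eqref{eq:next}, this gives
\[
\Lambda_{j+1}(w_{j+1})\le\tfrac12\Lambda_j(b)+C\theta,\qquad
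W_{j+1}(w_{j+1})\le W_j(\tfrac32b)-W_j(b)+C\theta .
\]
Semiconcavity along the segment from $0$ to $\frac32b$, with $W_j(0)=0$, gives $W_j(\frac32b)\le\frac32W_j(b)+Cs^2$. Adding the two estimates proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Part~1 reduces \eqref{eq:upper} to an exponential moment. Part~2 propagates a weighted probability through the stages, and Part~3 sums it.

\underline{\textbf{Part 1 of Proof:}} Let $\mathcal E$ be the event that no search aborts, and let $\Sigma:=\sum_je_j$. By Lemma~\ref{lem:walk} and \eqref{eq:param}, $\mathbb P(\mathcal E^c)\le Me^{-\nu}\le Cs$. For $D,\sigma>0$ we have $\Sigma\le D+\sigma e^{(\Sigma-D)/\sigma}$. Since $L\le C$ always, Proposition~\ref{prop:loss} shows that
\begin{equation}\label{eq:moment}
\E[e^{\Sigma/\sigma};\mathcal E]\le e^{D/\sigma}\quad\Longrightarrow\quad \E L\le D+\sigma+Cs .
\end{equation}

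\underline{\textbf{Part 2 of Proof:}} The history $\omega_j:=(q_0,\dots,q_{j-1})$ determines $\xi_j$. Hence $(\omega_j,y_j)=(\omega,y)$ determines the kernel $\mathsf T_j$ and the function $\Phi_j$, which we write as $\Phi^{\omega,y}$. Define
\[
\mu_j(\omega,y,z):=\E\Big[e^{(e_0+\dots+e_j)/(2\tau)};\ \text{searches }0,\dots,j\text{ do not abort and }(\omega_j,y_j,z_j)=(\omega,y,z)\Big].
\]
We claim that there are constants $C_4,C_5$ for which
\begin{equation}\label{eq:density}
\mu_j(\omega,y,z)\le A_j\,e^{-\Phi^{\omega,y}(s,z)/(2\tau)},\qquad
A_j:=\frac{e^{(C_4s+C_5j\theta)/\tau}}{(\#Z_s)^2}.
\end{equation}
Each possible value of $(y_0,w_0)$ has probability $(\#Z_s)^{-2}$, and $1\le e^{(C_0s-\Phi_0(w_0))/\tau}$ by \eqref{eq:growth}. Applying \eqref{eq:kernel}, multiplying by $e^{e_0/(2\tau)}$ and using $\theta\le s$ proves the case $j=0$.

Assume \eqref{eq:density} for $j$, and fix a value $(\omega',y',w')$ of $(\omega_{j+1},y_{j+1},w_{j+1})$. Write $\omega'=(\omega,q)$. By \eqref{eq:warm}, at most $2^m$ points $z$ lead to $w'$, and each of them determines $y=q+y'-z$. So there are at most $2^m$ predecessors $(\omega,y,z)$. By \eqref{eq:density} and Lemma~\ref{lem:warm}, their total weight is at most
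\[
2^mA_j\,e^{C\theta/\tau}e^{-\Phi^{\omega',y'}(w')/\tau}.
\]
Multiply by $\mathsf T_{j+1}(w',z')$, sum over $w'$ using \eqref{eq:kernel}, and multiply by $e^{\Phi^{\omega',y'}(s,z')/(2\tau)}$. Since $2^m\le e^{C\theta/\tau}$, this gives \eqref{eq:density} for $j+1$, with $C_5$ independent of $j$.

\underline{\textbf{Part 3 of Proof:}} Take $j=M-2$. There are at most $(\#\mathcal N)^j\,\#Z_s\,\#Z_R\le C^{mM}(\#Z_s)^2$ triples $(\omega,y,z)$, and $\Phi\ge-C_0s$. Summing \eqref{eq:density} and using $m\tau\le C\theta$,
\[
\E[e^{\Sigma/(2\tau)};\mathcal E]\le e^{C(s+M\theta)/\tau}.
\]
By \eqref{eq:moment}, $\E L\le C(s+M\theta)\le C\sqrt\theta$. This proves \eqref{eq:upper}.

If $N\le e^{m/4}$, then $k\le\frac54m/\log N$, and \eqref{eq:lower} follows from Proposition~\ref{prop:lower} in Section~\ref{sec:example}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lip}}]
The implication \eqref{eq:moment} holds for class $\mathcal L_m$ as well. Here $\Phi_j(w_j)\le C_0\theta$ by \eqref{eq:growth}. Conditionally on the earlier stages and on $y_j$, inequality \eqref{eq:kernel} shows that stage $j$ returns $z$ with probability at most $e^{C\theta/\tau}e^{-\Phi_j(s,z)/\tau}/\#Z_\theta$. Summing over $z\in Z_R$ with \eqref{eq:count}, and multiplying over the stages,
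\[
\E[e^{\Sigma/\tau};\mathcal E]\le\big(e^{C\theta/\tau}(3R/\theta)^m\big)^M .
\]
Hence $\E L\le C(\theta/s)\log(2+s/\theta)+Cs$. Finally, $s\le k\sqrt\eps\le\theta/s\le2k\sqrt\eps$.
\end{proof}

\section{Interpretation of the Performance Bounds}

Theorem~\ref{thm:main} gives a target accuracy for HJB solvers. Consider class $\mathcal S_m$, a desired expected loss $\delta<1/16$, and $C_*(m/\eps)^{10}\le N\le e^{m/4}$. The largest tolerable uniform error is then of order
\[
\delta^2\,\frac{\log N}{m}.
\]
For fixed $\delta$ and a sufficiently large polynomial budget, this is of order $(\log m)/m$. The state dimension plays no role.

Online search is an expensive substitute for offline accuracy. In the bound, doubling $\eps$ is offset by squaring $N$. For fixed $\eps$ and $\delta<1/16$, Proposition~\ref{prop:lower} and monotonicity in $N$ show that the necessary number of queries is exponential in $m$. By contrast, the constant in the $W^{1,\infty}$ bound of \cite{JP} does not involve $m$. So uniform accuracy can replace gradient accuracy, but at a price that grows with the input dimension and that no query controller avoids.

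We have counted queries only. The main additional work is the evaluation of $\Lambda$, and the minimax theorem gives
\[
\Lambda(r,z)=\max_{|p|\le K}\Big\{r\min_{u\in U}\big[c(t,\xi,u)+p^\top\varphi(t,\xi,u)\big]-p^\top z\Big\}.
\]
This is a concave maximization that does not involve $J$. Its inner problem has the form of the Hamiltonian minimization used in \cite{JP}. We have not tried to optimize the exponent $10$ or the constants, and make no claim about practical running time.

For class $\mathcal L_m$ our bounds do not match. The lower bound \eqref{eq:lower} applies because $\mathcal S_m\subset\mathcal L_m$, but Theorem~\ref{thm:lip} exceeds it by a factor $\sqrt k$ and a logarithm.

\section{A Worst-Case Example}\label{sec:example}

We now prove the lower bound. The example has many targets, placed so that almost all states are nearly the same distance from the closest one. A small change in the VF then hides the direction of that target.

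\begin{ex}\label{ex:cover}
Let $0<\lambda\le1/2$ and $0<\eta\le1/2$. By Lemma~\ref{lem:cover} in Appendix~B, scaled by $\lambda$, there is a random discrete set $S\subset\R^m$ whose distance function $d$ satisfies
\begin{equation}\label{eq:cover}
d\le\lambda\ \text{ everywhere},\qquad
\mathbb P\big(d(x)\le\rho\lambda\big)\le4m^2\rho^m\quad\text{for all }x\in\R^m,\ 0\le\rho\le1 .
\end{equation}
Take $n=m$, $f=u$, $U=\bar B_1$, $g=0$, $x_0=0$ and $c=\psi(d(x))$, where $\psi(a):=\min\{\max\{a,0\},\lambda/2\}$.

Since $d$ is $1$-Lipschitz, it is optimal to move at unit speed to a nearest point of $S$ and stay there. With $G(a):=\int_0^a\psi$, the VF is therefore
\[
V^*(t,x)=F(t,d(x)),\qquad F(t,a):=G(a)-G(a+t-1),\qquad 0\le\partial_aF\le\lambda/2 .
\]
Thus $V^*$ is the minimum over $y\in S$ of $G(|x-y|)-G(|x-y|+t-1)$. The function $G(|x-y|)$ has a $1$-Lipschitz gradient, and $G(|x-y|+t-1)$ is convex in $(t,x)$. Hence $V^*-|x|^2/2$ is concave, and the OCP is of class $\mathcal S_m$ for every $\beta\ge1$. We define
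\[
J(t,x):=F\big(t,\min\{d(x)+\eta\lambda,\lambda\}\big),\qquad\text{so that}\quad |J-V^*|\le\eta\lambda^2/2 .
\]
\end{ex}

\begin{proposition}\label{prop:lower}
If $\eps>0$ and $16m^2\le N\le e^{m/4}$, then
\[
\mathcal R(\mathcal S_m,\eps,N)\ge\tfrac18\min\Big\{\tfrac12,\sqrt{\eps m/\log N}\Big\}.
\]
This remains true if a query also returns all derivatives of $J$ and of the data that exist at the queried point.
\end{proposition}
\begin{proof}
In Example~\ref{ex:cover} take $\eta:=2(\log N)/m$ and $\lambda:=\min\{1/2,\sqrt{\eps m/\log N}\}$. Then $|J-V^*|\le\eps$. On the open set $\{d>(1-\eta)\lambda\}$ we have $c=\lambda/2$ and $J=F(t,\lambda)$, and neither depends on $S$.

Fix the random seed of a controller and answer all its queries with these two functions. This produces at most $N$ queried states and a trajectory $x(\cdot)$, all independent of $S$. The actual run coincides with this one unless a queried state has $d\le(1-\eta)\lambda$. By \eqref{eq:cover}, that has probability at most
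\[
4m^2Ne^{-\eta m}=4m^2/N\le1/4 .
\]
For each $t$ we also have $\mathbb P(d(x(t))\le\lambda/2)\le4m^22^{-m}\le4m^2/N^2\le1/8$. The expected cost is therefore at least $\frac58\cdot\frac\lambda2$.

On the other hand, $V^*(0,0)\le G(\lambda)=3\lambda^2/8\le3\lambda/16$. So the loss averaged over $S$ is at least $\lambda/8$ for every seed. It follows that some realization of $S$ has expected loss at least $\lambda/8$.
\end{proof}

\section{Conclusion}

For Lipschitz OCPs with a semiconcave VF, and for budgets $C_*(m/\eps)^{10}\le N\le e^{m/4}$, a uniform VF error $\eps$ leads to a minimax expected loss of exact order $\min\{1,\sqrt{\eps m/\log N}\}$. This is a continuous time counterpart of the classical discrete time bound that also accounts for the cost of searching over inputs. Without semiconcavity, inverse polynomial accuracy and polynomially many queries still suffice for near-optimal control. Whether the sharp rate extends to that larger class is open.

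\section*{Appendix A: Exit Times of Reversible Chains}

The following form of Cheeger's inequality is classical \cite{LS}. We include a proof for completeness.

\begin{lemma}\label{lem:cheeger}
Let $Q$ be a Markov kernel on a countable set, reversible with respect to positive weights $\pi$, with $Q(w,w)\ge1/2$. Let $\Omega$ be finite and $\chi>0$, and suppose that $\sum_{w\in A,\,w'\notin A}\pi(w)Q(w,w')\ge\chi\pi(A)$ for all $A\subset\Omega$. Then the chain started at $w\in\Omega$ remains in $\Omega$ for $j$ steps with probability at most $\sqrt{\pi(\Omega)/\pi(w)}\,e^{-j\chi^2/2}$.
\end{lemma}
\begin{proof}
The restriction $Q_\Omega$ is self-adjoint and positive semidefinite on $L^2(\Omega,\pi)$. Let $1-\alpha$ be its largest eigenvalue, with a nonnegative unit eigenvector $h$ extended by zero. Summing over unordered pairs, $\alpha=\sum\pi(w)Q(w,w')(h(w)-h(w'))^2$. Apply the hypothesis to the superlevel sets of $h^2$, integrate over the level, and use the Cauchy-Schwarz inequality:
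\[
\chi\le\sum\pi(w)Q(w,w')\,|h(w)^2-h(w')^2|\le\sqrt{2\alpha}.
\]
The probability in question is $(Q_\Omega^j\mathbf 1)(w)\le\pi(w)^{-1/2}(1-\alpha)^j\pi(\Omega)^{1/2}$.
\end{proof}

\section*{Appendix B: Thin Coverings}

The next lemma is a weak form of Rogers' covering theorem \cite{Ro}, proved by a simplified version of his random construction.

\begin{lemma}\label{lem:cover}
For every $m\ge1$ there is a random discrete periodic set $S\subset\R^m$ such that the closed unit balls centered on $S$ cover $\R^m$, and $\mathbb P(\operatorname{dist}(x,S)\le\rho)\le4m^2\rho^m$ for all $x\in\R^m$ and $0\le\rho\le1$.
\end{lemma}
\begin{proof}
Let $v\ge1$ be the volume of the torus $\R^m/(4\Z)^m$ divided by the volume of the unit ball. Choose an integer $b$ with $4m\log(2m)<b/v\le4m^2$, and draw $b$ independent uniform points on the torus. The grid of mesh $m^{-2}$ has $(2m)^{2m}$ points. Since $(1-1/(2m))^m\ge1/2$, a given grid point is farther than $1-1/(2m)$ from all the drawn points with probability at most $e^{-b/(2v)}<(2m)^{-2m}$.

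Hence there is a configuration in which this happens for no grid point. Every point of the torus is within $1/(2m)$ of the grid, so the unit balls about this configuration cover the torus. Translate the configuration by a uniformly random vector and extend it periodically to obtain $S$. A union bound gives $\mathbb P(\operatorname{dist}(x,S)\le\rho)\le b\rho^m/v\le4m^2\rho^m$.
\end{proof}

\end{document}
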